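# RANK ORDERING AND STEEPEST DESCENT: A SHARP THRESHOLD AT 2n POINTS FOR FIXED PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many points a fixed pattern in $\mathbf R^n$ needs if the rank order of the objective values is to reveal the direction of every gradient, with an error that vanishes as $n\to\infty$. The threshold is $2n$. For every pattern of at most $(2-\varepsilon)(n-1)$ trial points, two linear objectives admit the same ordering although their gradients differ by an angle of at least $e^{-35/\varepsilon}$. For every $\alpha>2$ there are patterns of $\lceil\alpha n\rceil$ trial points for which one linear program recovers the direction from the ranks to within $O((\tau+1/n)^\gamma)$. Here $\gamma=(\alpha-2)/(\alpha-1)$, and $\tau$ bounds the relative effect of curvature and noise. No patterns of this size attain a larger exponent in $\tau$ with a constant independent of $n$. If the points may be chosen in two rounds, $n+o(n)$ of them suffice.

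**Key words.** direct search methods, pattern search, rank ordering, gradient approximation

## 1. Introduction.

In this paper we ask how accurately the ranks of the objective values on a pattern determine the direction of steepest descent for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x).$$

The question comes from Lewis and Torczon [6], who gave two ways to lower the cost of a pattern search iteration from $2n$ objective values to $n+1$. A positive basis can be fixed in advance and evaluated in parallel. A rank ordered method treats the edge from the worst vertex of a simplex to the best as a rough substitute for a finite-difference gradient, and may have to wait for one set of values before choosing its last point. Both guarantee only "steep" descent, meaning some fraction of the decrease available along the negative gradient. For a positive spanning set of $O(n)$ vectors this fraction is $O(n^{-1/2})$ [2].

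One would like a pattern of $O(n)$ points that is fixed in advance, uses only ranks, and yields nearly *steepest* descent. We show that such patterns exist and find their cost. Suppose there are $m\approx\alpha n$ trial points, $n$ is large, and the guarantee must hold for all gradients.

* If $\alpha<2$, then for every pattern the worst case angular error is bounded below by a positive constant depending only on $\alpha$. This holds even for linear objectives evaluated exactly (Theorem 3.1).
* If $\alpha>2$, a suitable pattern gives error $O((\tau+1/n)^{\gamma})$ with $\gamma=(\alpha-2)/(\alpha-1)$. The tolerance $\tau$ is essentially the usual bound on the relative error of forward differences (Theorem 3.2). For example, $3n$ points give error $O(n^{-1/2})$ once the pattern is small enough and the values are exact.
* The exponent of $\tau$ cannot be improved by any choice of patterns (Theorem 3.3). Viewed as a difference scheme, rank ordering thus has the fractional order of accuracy $(\alpha-2)/(\alpha-1)$.

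By contrast, a second round of evaluations along the edge joining the best and worst vertices gives first order accuracy with $n+o(n)$ points (Proposition 2.1). So the sequential element noted in [6] is worth, asymptotically, exactly a factor of two in the number of points needed for vanishing error.

The closest earlier result is due to Pan, Xia, and Chan [8]. For a fixed objective they show that, with high probability, one ranking of $O(\ell+\sqrt{\ell/\delta})$ random antipodal points locates the gradient to within an angle $\delta$, where $\ell=n\log(n/\delta)$. They allow small curvature and bounded errors, and they prove a lower bound of order $n+\sqrt{n/\delta}$. Their upper bound reaches smaller angles than ours when $m$ is very large. However, it requires at least of order $n\log n$ points, and their lower bound does not identify a critical ratio $m/n$.

Nguyen, Goyal, and Varshney [7] study the recovery of a vector from the order of its frame coefficients. They reconstruct by linear programming, as we do, and observe numerically a mean squared error of order $m^{-4}$ in fixed dimension. Fournier and Teytaud [3] bound the speed of rank based methods by counting the possible outcomes. Sequential comparisons can find the direction with $O(n\log(n/\delta))$ queries [10, 13]; see also [4].

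Our lower bounds do not count orderings. We use Dirichlet's box principle at a sequence of scales to construct two gradients whose values on the pattern have, roughly speaking, their nonzero digits in alternate places. The upper bound combines nets with small ball estimates, a standard method in the study of sections of convex bodies [9].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and put $\|x\|_*=\|x\|/\sqrt n$. The coordinate vectors are $e_1,\dots,e_n$, and $n\ge2$ throughout. For a set $E$, $E-E$ is the set of differences of its elements. Volume in a subspace means Lebesgue measure on that subspace.

## 2. Rank Orderings of a Pattern.

A *pattern with $m$ trial steps* is a list $P=(p_0,\dots,p_m)$ in $\mathbf R^n$ with $p_0=0$ and $\|p_i\|\le1$. Given an iterate $x$ and a step length $\Delta$, we sort the computed values of $f(x+\Delta p_i)$, breaking ties arbitrarily. We keep only the resulting total order $\prec$ on $\{0,\dots,m\}$.

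A vector $g\neq0$ is *$\tau$-consistent* with $\prec$ if

$$g^T(p_i-p_j)\le\tau\|g\|_*\qquad\text{whenever } i\prec j. \tag{1}$$

Suppose $\nabla f$ has Lipschitz constant $\Lambda$ and the values are computed with errors of at most $\nu$. By Taylor's theorem, $g=\nabla f(x)\ne0$ satisfies (1) with

$$\tau=\frac{\sqrt n}{\|g\|}\Big(\Lambda\Delta+\frac{2\nu}{\Delta}\Big). \tag{2}$$

Up to a factor of two, this is the usual bound on the relative error of a forward-difference gradient.

Conversely, if (1) holds, the numbers $\max_{i\preceq j}g^Tp_i$ are nondecreasing along $\prec$ and differ from $g^Tp_j$ by at most $\tau\|g\|_*$. Thus every order allowed by (1) arises from a linear objective with errors of that size.

### 2.1. Resolution and order of accuracy.

The *resolution* $\theta(P,\tau)$ is the supremum of the angles between two vectors that are $\tau$-consistent with a common order. Any rule that estimates the gradient from the order has worst case angular error at least $\theta(P,\tau)/2$. A rule that returns a $\tau$-consistent vector has error at most $\theta(P,\tau)$.

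Adding points cannot increase $\theta$. If $m<n$, then $\theta=\pi$, since some $g\ne0$ is orthogonal to every $p_i$. The $2n$ steps of coordinate search also do poorly. Both $e_1$ and $(1,\dots,1)^T$ are $0$-consistent with

$$-e_1\prec\dots\prec-e_n\prec0\prec e_n\prec\dots\prec e_1,$$

so the resolution is at least $\arccos(n^{-1/2})$.

A sequence of patterns $P_n$ in $\mathbf R^n$ has *order of accuracy* $\gamma>0$ if there are a constant $A$ and numbers $\varepsilon_n\to0$ such that

$$\theta(P_n,\tau)\le A\tau^\gamma+\varepsilon_n\qquad\text{for all }\tau\in[0,1].$$

### 2.2. A pattern search method that uses the full ordering.

Given $\prec$, let $s_i=-1$ for the first $\lfloor(m+1)/2\rfloor$ indices and $s_i=1$ for the last $\lfloor(m+1)/2\rfloor$. If there is a middle index, give it $s_i=0$. The vector $h=\sum_i s_ip_i$ points from the centroid of the better half of the pattern toward that of the worse half. We use it to normalize the following linear program in $(d,\eta)$:

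$$\text{minimize }\eta\quad\text{subject to}\quad h^Td=1,\quad\eta\ge0,\quad d^T(p_i-p_j)\le\eta\ \text{ for } i\prec j. \tag{3}$$

This has a solution when $h\neq0$. If $h=0$ we set $d=e_1$. No knowledge of $\tau$ is needed.

**Algorithm 1.** Let a rational pattern $P$, an integer $q\ge n$ with $qP$ integral, $x_0\in\mathbf R^n$, and $\Delta_0>0$ be given. For $k=0,1,\dots$:

* a) Evaluate $f(x_k+\Delta_kp_i)$ in parallel and rank the values.
* b) Obtain $d_k$ from (3). Let $c_k$ be a point of $q^{-1}\mathbf Z^n$ nearest to $-\sqrt n\,d_k/\|d_k\|$.
* c) If $f(x_k+\Delta_kc_k)<f(x_k)$, set $x_{k+1}=x_k+\Delta_kc_k$ and $\Delta_{k+1}=\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.

As in [6, 12], the trial points lie on a lattice and only simple decrease is required.

### 2.3. The relationship between one round and two rounds.

The problem is much easier if some points may be chosen after the others have been ranked. Zhang and Li [13] compare each component of the gradient with a dominant one by bisection. With ranks, a single set of reference points serves all the components at once. In the next result we use (1) for steps of length up to $\sqrt2$.

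**PROPOSITION 2.1.** *Let $\delta>0$, $\tau\geq0$, and $3\delta+2\tau<1$. There is a deterministic procedure that uses $n+O(\delta^{-1}\log(n/\delta))$ trial steps in two rounds, ranks all the points evaluated so far after each round, and has the following property. If $g$ is $\tau$-consistent with both orders, the procedure returns a vector within an angle $\arcsin(3\delta+2\tau)$ of $g$.*

*Proof.* Take $\|g\|=1$ and put $\eta=\tau/\sqrt n$. First rank $0,e_1,\dots,e_n$, and let $a$ be the worst point minus the best. Then $s=g^Ta$ satisfies $0<\|g\|_\infty-2\eta\le s\le\sqrt2$.

Let $J$ be the least integer with $(1+\delta)^{-J}\le\delta/\sqrt n$, and let $T=\{0\}\cup\{\pm(1+\delta)^{-j}:0\le j\le J\}$. In the second round add the points $ta$ for nonzero $t\in T$.

If $0\prec e_i$, let $t_i\ge0$ be the largest $t\in T$ with $ta\prec e_i$. Then $st_i\le g_i+\eta$. If $t_i=1$, we have $g_i\le s+2\eta$. Otherwise the next element $t'$ of $T$ satisfies $t'\le(1+\delta)t_i+\delta/\sqrt n$ and $g_i\le st'+\eta$. If $e_i\prec0$, define $t_i\le0$ symmetrically. In all cases

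$$|g_i-st_i|\le\delta(|g_i|+\eta)+\delta s/\sqrt n+2\eta .$$

Hence $\|g-s(t_1,\dots,t_n)^T\|\le\delta(1+\tau)+\sqrt2\,\delta+2\tau\le3\delta+2\tau$. We return $(t_1,\dots,t_n)^T$. □

For large $n$, the choice $\delta=n^{-1/2}$ gives error $O(\tau+n^{-1/2})$ from $n+O(\sqrt n\log n)$ steps. No deterministic procedure succeeds with fewer than $n$ steps, however many rounds it uses. Indeed, if every comparison is a tie, there is a $g\neq 0$ orthogonal to all the steps, and $g$ cannot be told from $-g$.

## 3. Analysis.

The main results concern a single round.

**THEOREM 3.1.** *Let $0<\varepsilon\le1$. Every pattern in $\mathbf R^n$ with $m\le(2-\varepsilon)(n-1)$ trial steps satisfies*

$$\theta(P,0)\ge e^{-35/\varepsilon}.$$

**THEOREM 3.2.** *There is an absolute constant $C$ such that for all $n\ge2$ and $m>2n$, some rational pattern $P$ with $m$ trial steps satisfies*

$$\theta(P,\tau)\le C\Big(\tau+\frac1m\Big)^{\frac{m-2n}{m-n}}\qquad\text{for all }\tau\ge0.$$

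*For this pattern the same bound holds for the angle between any solution $d$ of (3) and any $g$ that is $\tau$-consistent with the given order.*

**THEOREM 3.3.** *Let $\alpha\ge2$, $\gamma>(\alpha-2)/(\alpha-1)$, and $A>0$. There are $n_0$ and $\tau_0>0$, depending only on $\alpha,\gamma,A$, such that every pattern in $\mathbf R^n$ with $n\ge n_0$ and $m\le\alpha n$ satisfies*

$$\theta(P,\tau)>A\tau^\gamma\qquad\text{for some }\tau\in[\tau_0,1].$$

Since $\tau_0$ does not depend on $n$, Theorem 3.3 with $2A$ in place of $A$ also excludes a bound $A\tau^\gamma+\varepsilon_n$ with $\varepsilon_n\to0$. Apply it with ratios slightly larger than $\alpha$ and combine it with Theorem 3.2. We find that *for $\alpha>2$, the best order of accuracy attainable with $\lceil\alpha n\rceil$ trial steps is exactly $(\alpha-2)/(\alpha-1)$.*

The proofs proceed as follows.

1. We construct vectors $u$ for which the numbers $|u^T(p_i-p_j)|$ avoid a geometric sequence of intervals.
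2. We construct $w\perp u$ for which the corresponding nonzero numbers lie well inside those intervals. Then $u+w$ and $u+2w$ admit the same order.
3. Comparing the volumes that the two constructions require gives Theorems 3.1 and 3.3.
4. For Theorem 3.2, we note that two distant gradients with a common order force a planar projection of the pattern to lie near a Lipschitz graph. We show that a random pattern has no such projection.

### 3.1. Existence of vectors with gaps.

In §3.1 and §3.2 we fix a pattern with $m\ge n$ and a real number $B>1$. For a positive integer $R$, say that $u$ has an *$R$-gap at level $l$* if

$$B^l\,|u^T(p_i-p_j)|\notin(2/R,\,1/2)\qquad\text{for all }i,j.$$

This is a closed condition on $u$.

**PROPOSITION 3.4.** *Let $S$ be a ball in a subspace of $\mathbf R^n$, and let $R,L$ be positive integers. There is a set $E\subset S$ with $\operatorname{vol}E\ge R^{-mL}\operatorname{vol}S$ such that every $u\in E-E$ has an $R$-gap at each of the levels $0,\dots,L-1$.*

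*Proof.* Divide $[0,1)$ into $R$ equal intervals. Classify $x\in S$ by the intervals containing the fractional parts of $B^lx^Tp_i$, for $1\le i\le m$ and $0\le l<L$. Let $E$ be a class of largest volume.

For $u\in E-E$, each $B^lu^Tp_i$ is within $1/R$ of an integer, and this is also true for $i=0$. So $B^lu^T(p_i-p_j)$ is within $2/R$ of an integer. If its absolute value is below $1/2$, the nearest integer is $0$. □

We will let $L\to\infty$, and must keep the vectors from degenerating. We use the Khatri–Šidák inequality [5, 11]. It says that if $G$ is a standard Gaussian measure, $K$ is a symmetric convex set, and $S=\{x:|x^Tp|\le1\}$, then $G(K\cap S)\ge G(K)G(S)$.

Let $H$ be a subspace of dimension $n-1$, and define

$$U=\{x\in H:\|x\|_*\le1\},\qquad N(x)=\max\{\|x\|_*,\ \max_i|x^Tp_i|\}.$$

**LEMMA 3.5.** *$U$ can be covered by at most $13^m$ sets of diameter at most $1$ in the norm $N$.*

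*Proof.* Let $Q=\{x\in H:N(x)\le1\}\subset U$, and let $G$ be the standard Gaussian measure on $H$. Since $\|p_i\|\le1$, each slab $|x^Tp_i|\le1$ has measure at least $2/3$. Hence $G(Q)\ge(2/3)^mG(U)$. The Gaussian density varies on $U$ by a factor of at most $e^{n/2}\le e^{m/2}$, so $\operatorname{vol}Q\ge(2/5)^m\operatorname{vol}U$.

Take a maximal subset of $U$ whose points have pairwise $N$-distances greater than $1/2$. The translates of $Q/4$ centered at these points are disjoint and lie in $\frac54U$. There are therefore at most $5^{n-1}(5/2)^m\le13^m$ of them. By maximality, the corresponding translates of $Q/2$ cover $U$. □

**PROPOSITION 3.6.** *Suppose that*

$$B^{n-1}>(13R)^m. \tag{4}$$

*Then every subspace $H$ of dimension $n-1$ contains a vector $v$ with $N(v)\le1$ and $\|v\|_*\ge1/B$ that has an $R$-gap at every level $l\ge0$.*

*Proof.* Fix a positive integer $s$. By (4) we can choose a positive integer $J$ so large that

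$$R^{-m(J+s)}>13^{m(J+1)}B^{-(n-1)J}. \tag{5}$$

Let $E\subset U$ be given by Proposition 3.4 with $L=J+s$. We claim that for some $j\in\{0,\dots,J-1\}$ there is a $u\in E-E$ with

$$N(u)\le B^{-j},\qquad\|u\|_*>B^{-j-1}.$$

Suppose not. Then for $0\le j<J$, every subset of $E$ of $N$-diameter at most $B^{-j}$ lies in a translate of $B^{-j-1}U$. By Lemma 3.5, it can be cut into at most $13^m$ pieces of $N$-diameter at most $B^{-j-1}$.

Begin by cutting $E$ into at most $13^m$ pieces of $N$-diameter at most $1$, and apply this step $J$ times. We obtain at most $13^{m(J+1)}$ pieces, each lying in a translate of $B^{-J}U$. Thus $\operatorname{vol}E\le13^{m(J+1)}B^{-(n-1)J}\operatorname{vol}U$. By (5) this contradicts the lower bound on $\operatorname{vol}E$, and the claim follows.

The vector $v_s=B^ju$ has $N(v_s)\le1$, $\|v_s\|_*\ge1/B$, and $R$-gaps at the levels $0,\dots,s$. Any limit point of $v_s$ as $s\to\infty$ has the required properties. □

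### 3.2. Finding two gradients with the same ordering.

**PROPOSITION 3.7.** *Suppose that $R\ge8$, that (4) holds, and that $R'$ is an integer with $RR'>32B$. Let $u\ne0$ have an $R'$-gap at every level $0\le l<L$, where $L$ may be infinite. Put $\tau=B^{-L}/\|u\|_*$, with $\tau=0$ if $L=\infty$. Then*

$$\theta(P,\tau)\ge\frac1{4B^2}\min\Big\{1,\frac1{\|u\|_*}\Big\}.$$

*Proof.* Apply Proposition 3.6 with $H=u^\perp$ to obtain $v$. Note that (4) implies $B>R$.

Let $t=|v^T(p_i-p_j)|$ be nonzero, and let $l\ge0$ be the least integer with $B^lt\ge1/2$. If $l=0$, then $t\le2\le2B/R$. If $l\ge1$, the gap at level $l-1$ gives $B^{l-1}t\le2/R$. In both cases $B^lt\in[1/2,\,2B/R]$.

Put $w=\frac{R}{8B}B^{-k}v$, where $k\ge0$ is the least integer for which $\|w\|\le\|u\|$. Since $R/(16B)>2/R'$, for every pair with $w^T(p_i-p_j)\ne0$ there is an $l\ge0$ such that

$$2/R'<B^l\,|w^T(p_i-p_j)|\le1/4. \tag{6}$$

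Let $\prec$ sort the numbers $(u+w)^Tp_i$, so that $u+w$ is $0$-consistent with $\prec$. Take $i\prec j$, write $p=p_i-p_j$, and suppose that $(u+2w)^Tp>0$. Since $(u+w)^Tp\le0$, we have

$$0<w^Tp\le-u^Tp<2w^Tp.$$

With $l$ as in (6), it follows that $B^l|u^Tp|\in(2/R',1/2)$. This is impossible if $L=\infty$. If $L$ is finite, it forces $l\ge L$, and then

$$(u+2w)^Tp\le w^Tp\le B^{-L}=\tau\|u\|_*\le\tau\|u+2w\|_* .$$

So $u+2w$ is $\tau$-consistent with $\prec$.

Let $s=\|w\|/\|u\|\le1$. The angle between $u+w$ and $u+2w$ is

$$\arctan2s-\arctan s=\arctan\frac{s}{1+2s^2}\ge\frac s4 .$$

If $k\ge1$, then $s>1/B$ by the minimality of $k$. If $k=0$, then $s\ge R/(8B^2\|u\|_*)\ge1/(B^2\|u\|_*)$. □

### 3.3. The proofs of Theorem 3.1 and Theorem 3.3.

*Proof of Theorem 3.1.* We may assume $m\ge n$. Let

$$R=R'=\lceil6000^{1/\varepsilon}\rceil,\qquad B=R^2/33,$$

so that $RR'>32B$. Since $R^\varepsilon\ge6000>33\cdot13^2$, we have $B>(13R)^{2-\varepsilon}$, and (4) follows.

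Proposition 3.6, applied in any hyperplane, gives $u\ne0$ with $\|u\|_*\le1$ and an $R$-gap at every level $l\geq 0$. Proposition 3.7 with $L=\infty$ then gives

$$\theta(P,0)\ge\frac1{4B^2}\ge6000^{-4/\varepsilon}\ge e^{-35/\varepsilon}.\qquad\square$$

Reporting ties would not help. In this construction, for $i\prec j$ the affine function $t\mapsto(u+tw)^T(p_i-p_j)$ is nonpositive at $t=1$ and $t=2$. It therefore either vanishes identically or is negative on $(1,2)$. So all the gradients $u+tw$ with $1<t<2$ produce the same strict comparisons and the same ties.

Above $2n$ points the construction no longer gives both vectors gaps at all levels. We instead ask for only finitely many gaps in $u$, and obtain the necessary volume by letting $u$ be long.

*Proof of Theorem 3.3.* Lowering $\gamma$ strengthens the assertion, so assume $\gamma<1$. By appending points we may assume $m\ge n$. Choose $\varepsilon>0$ so that, with $\mu=\alpha+\varepsilon$ and $\rho=\alpha+3\varepsilon$,

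$$\gamma':=\frac{\rho-2}{\rho-1}<\gamma .$$

Choose $n_0$ so that $\alpha n\le\mu(n-1)$ for $n\ge n_0$. Take an integer $R\ge8$ so large that $B=(14R)^\mu$ satisfies $B^\varepsilon\ge462^\mu$. Then (4) holds.

Put $R'=\lfloor32B/R\rfloor+1$. We have $RR'>32B$ and $R'\le33B/R=462B^{1-1/\mu}$, so

$$(R')^{m/n}\le(R')^\mu\le B^{\mu-1+\varepsilon}=B^{\rho-1-\varepsilon}.$$

Let $L$ be a positive integer, to be chosen below, and put $D=B^L$. Apply Proposition 3.4, with $R'$, to the ball $\|x\|_*\le D^{\rho-2}$ in $\mathbf R^n$. Any set lies in a ball whose radius is its diameter. Comparing volumes, the resulting set $E$ has $\|\cdot\|_*$-diameter at least

$$D^{\rho-2}(R')^{-mL/n}\ge D^{\varepsilon-1}.$$

Hence there is a $u$ with $R'$-gaps at the levels $0,\dots,L-1$ and

$$\tfrac12D^{\varepsilon-1}\le\|u\|_*\le2D^{\rho-2}.$$

The tolerance $\tau=1/(D\|u\|_*)$ of Proposition 3.7 satisfies

$$\tfrac12D^{1-\rho}\le\tau\le2D^{-\varepsilon}. \tag{7}$$

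Choose $L$, depending only on $\alpha,\gamma,A$, so large that (7) implies $\tau\le1$ and $\tau^{\gamma-\gamma'}<1/(8AB^2)$.

Substituting $D=1/(\tau\|u\|_*)$ in the upper bound for $\|u\|_*$ gives $\|u\|_*^{\rho-1}\le2\tau^{-(\rho-2)}$. Thus $\|u\|_*\le2\tau^{-\gamma'}$, and Proposition 3.7 yields

$$\theta(P,\tau)\ge\frac{\tau^{\gamma'}}{8B^2}>A\tau^\gamma .$$

By (7) we may take $\tau_0=\frac12D^{1-\rho}$. □

### 3.4. The projections of a random pattern.

From now on $m>2n$, $M=m+1$, and $\gamma=(m-2n)/(m-n)$.

**LEMMA 3.8.** *Let $y_0,\dots,y_m$ be independent normal variables with arbitrary means and with variances at least $1/2$. For positive $\omega_1,\dots,\omega_m$ and $r$,*

$$\Pr\Big(\sum_{i=1}^m\omega_i|y_i-y_{i-1}|\le r\Big)\le\Big(\frac{2er}m\Big)^m\prod_{i=1}^m\omega_i^{-1}.$$

*Proof.* Given $y_0$, the map from $(y_1,\dots,y_m)$ to the successive differences has determinant $1$. So the differences have a joint density bounded by $1$. The region in question has volume $(2r)^m/(m!\prod\omega_i)$, and $m!\ge(m/e)^m$. □

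Let $Z$ be an $M\times n$ matrix with rows $z_0^T,\dots,z_m^T$. For unit vectors $a,b$ put $x=Za$ and $y=Zb$. If the entries of $x$ are distinct, relabel the pairs $(x_i,y_i)$ so that $x_{(0)}<\dots<x_{(m)}$, and define

$$V(a,b)=\sum_{i=1}^m\omega_i\,|y_{(i)}-y_{(i-1)}|,\qquad\omega_i=\frac1{1+x_{(i-1)}^2+x_{(i)}^2}.$$

This is a weighted vertical variation of the projected points, read from left to right. Since $\omega_i\le1/(1+t^2)$ for $t\in[x_{(i-1)},x_{(i)}]$,

$$\sum_{i=1}^m\omega_i\,(x_{(i)}-x_{(i-1)})\le\pi. \tag{8}$$

If $\|x\|^2\le16M$, the inequality of arithmetic and geometric means gives

$$\prod_{i=1}^m\omega_i^{-1}\le(1+2\|x\|^2/m)^m\le65^m. \tag{9}$$

For $0<r\le1$, fix an $r$-net $\mathcal N_r$ of the unit sphere with at most $(3/r)^n$ points. Define absolute constants $K$ and $c$ by

$$15600\,e/\sqrt K=1/32,\qquad40\,e\sqrt{3c}=1/16 .$$

Call $\sigma=2^j/m$, $j=0,1,\dots$, *admissible* if $\delta:=K\sigma^\gamma\le1$. In that case $\sigma\le\sigma^\gamma\le1/K$ and $\sigma/\delta=\sigma^{1-\gamma}/K\le1/K$. There are at most $m$ admissible values.

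**PROPOSITION 3.9.** *There is a matrix $Z$, with $Z/\sqrt{8n}$ rational, that has the following properties.*

1. *$\|z_i\|<\sqrt{2n}$ for all $i$.*
2. *$\|Z\|<4\sqrt M$.*
3. *For every admissible $\sigma$, and all $a\in\mathcal N_\sigma$ and $b\in\mathcal N_{\sigma/\delta}$ with $|a^Tb|\le1/4$, the entries of $Za$ are distinct and $V(a,b)>40m\sigma/\delta$.*
4. *$\sum_{i=1}^m|b^T(z_i-z_{i-1})|>20cm$ for all $b\in\mathcal N_c$.*

*Proof.* Let $Z$ have independent standard normal entries. By Markov's inequality, property 1 has probability at least $2^{-M}$. The estimate $\Pr(\|Z\|\ge\sqrt M+\sqrt n+t)\le e^{-t^2/2}$ [1, Theorem II.13], with $t=2\sqrt M$, shows that property 2 fails with probability at most $4^{-M}$.

Fix $\sigma,a,b$ as in property 3. The entries of $x=Za$ are almost surely distinct. Given $x$, the relabeling and the weights are fixed, while the entries of $Zb$ are independent normal variables of variance $1-(a^Tb)^2\ge1/2$. By Lemma 3.8 and (9), the probability that $\|x\|^2\le16M$ and $V(a,b)\le40m\sigma/\delta$ is at most $(5200e\,\sigma/\delta)^m$. Summing over the two nets gives at most

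$$\Big(\frac3\sigma\Big)^n\Big(\frac{3\delta}\sigma\Big)^n\Big(\frac{5200e\,\sigma}\delta\Big)^m=9^n(5200e)^m\,\frac{\sigma^{m-2n}}{\delta^{m-n}}=\frac{9^n(5200e)^m}{K^{m-n}}\le32^{-m}.$$

The second equality uses the definition of $\gamma$, and the inequality uses $n<m/2$. Summing over $\sigma$, the probability that property 2 holds and property 3 fails is at most $16^{-m}\le4^{-M}$.

By Lemma 3.8 with unit weights, property 4 fails with probability at most $(3/c)^{m/2}(40ec)^m=16^{-m}\le4^{-M}$.

So, conditioned on property 1, the other three hold with probability at least $1-3\cdot2^{-M}>0$. The four properties define an open set of matrices, since there are finitely many strict inequalities and $V(a,b)$ is continuous wherever the entries of $Za$ are distinct. This nonempty open set contains a $Z$ with $Z/\sqrt{8n}$ rational. □

### 3.5. The proof of Theorem 3.2.

Take $Z$ from Proposition 3.9 and put $p_i=(z_i-z_0)/\sqrt{8n}$. By property 1 this is a pattern. If a unit vector $g$ is $\tau$-consistent with $\prec$, then

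$$g^T(z_i-z_j)\le3\tau\qquad\text{for } i\prec j. \tag{10}$$

By property 2 and the Cauchy–Schwarz inequality,

$$\sum_{i=0}^m|v^Tz_i|\le4M\|v\|\le8m\|v\|\qquad\text{for all }v. \tag{11}$$

*The resolution.* Let unit vectors $g,g'$ be $\tau$-consistent with the same order, and let $2\beta$ be the angle between them. We can write them as $\cos\beta\,a'\pm\sin\beta\,b'$ with $a',b'$ orthonormal. Put $x'=Za'$ and $y'=Zb'$. Applying (10) to both vectors gives

$$\sin\beta\,|y_i'-y_j'|\le|x_i'-x_j'|+3\tau\qquad\text{for all }i,j. \tag{12}$$

Let $\sigma$ be the least number of the form $2^j/m$, $j\ge0$, with $\sigma\ge\tau$, and let $\delta=K\sigma^\gamma$. We claim that $\sin\beta\le\delta$.

Suppose not. Then $\sigma$ is admissible. Choose $a\in\mathcal N_\sigma$ and $b\in\mathcal N_{\sigma/\delta}$ with $\|a-a'\|\le\sigma$ and $\|b-b'\|\le\sigma/\delta$. Then $|a^Tb|\le2/K\le1/4$. Put $x=Za$, $y=Zb$, and

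$$r_i=|x_i-x_i'|+\delta|y_i-y_i'|.$$

By (11), $\sum_ir_i\le16m\sigma$. By (12),

$$\delta|y_i-y_j|\le|x_i-x_j|+3\sigma+r_i+r_j .$$

Apply this to the pairs that are consecutive in the order of $x$, multiply by the weights $\omega_i\le1$, and add. Using (8) and $m\sigma\ge1$, we obtain

$$\delta V(a,b)\le\pi+3m\sigma+32m\sigma<40m\sigma .$$

This contradicts property 3 and proves the claim. Since $2\beta\le\pi\sin\beta$ and $\sigma\le2(\tau+1/m)$, we conclude that

$$\theta(P,\tau)\le2\pi K(\tau+1/m)^\gamma. \tag{13}$$

*The linear program.* Let $g$ be a unit vector that is $\tau$-consistent with $\prec$. If $\tau>c/12$, the assertion is trivial for $C\ge12\pi/c$. So assume $\tau\le c/12$.

Choose $b\in\mathcal N_c$ within $c$ of $g$. For every real $t$, property 4 gives $\sum_i|b^Tz_i-t|\ge10cm$. By (11),

$$\sum_i|g^Tz_i-t|\ge10cm-8cm\ge cM. \tag{14}$$

The numbers $u_j=\max_{i\preceq j}g^Tz_i$ are nondecreasing along $\prec$, and by (10) they lie within $3\tau$ of $g^Tz_j$. If $t$ is a median of the $u_j$, then $\sum_is_iu_i=\sum_i|u_i-t|$. Together with (14), this gives

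$$g^T\sum_is_iz_i\ge(c-6\tau)M\ge cM/2 .$$

Since $\sum_i s_i=0$, we have $\sum_is_iz_i=\sqrt{8n}\,h$, and this vector has norm at most $4M$. Therefore $g^Th\ge\frac c8\|h\|>0$.

It follows that $g/(g^Th)$ is feasible in (3) with $\eta=\tau/(\sqrt n\,g^Th)$. Any solution $(d,\eta)$ of (3) has $\|d\|\ge1/\|h\|$, and so

$$\eta\le\frac{8\tau}{c\sqrt n\,\|h\|}\le\frac{8\tau}c\|d\|_* .$$

Thus $d$ and $g$ are both $(8\tau/c)$-consistent with $\prec$. By (13), the theorem holds with $C=16\pi K/c$. □

### 3.6. Convergence of the method.

In high dimension, a sufficiently short step of Algorithm 1 obtains nearly all of the first order decrease of a steepest descent step.

**COROLLARY 3.10.** *Let $\alpha>2$ and $0<\kappa<1$. There are $n_1$ and $c_1>0$, depending only on $\alpha$ and $\kappa$, for which the following holds. Suppose $n\ge n_1$, $P$ is the pattern of Theorem 3.2 with $m=\lceil\alpha n\rceil$, $f$ is evaluated exactly, and $\nabla f$ has Lipschitz constant $\Lambda>0$ on $\mathbf R^n$. Put $g_k=\nabla f(x_k)$ and $\ell_k=\sqrt n\,\Delta_k$. Then Algorithm 1 satisfies*

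$$f(x_{k+1})\le f(x_k)-\kappa\,\ell_k\|g_k\|\qquad\text{whenever }\ell_k\le c_1\|g_k\|/\Lambda .$$

*If $\{x:f(x)\le f(x_0)\}$ is compact, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose $\ell_k\le c_1\|g_k\|/\Lambda$. By (2), $g_k$ is $c_1$-consistent with the observed order. Provided $c_1+1/m\le1$, Theorem 3.2 bounds the angle $\varphi$ between $d_k$ and $g_k$ by $C(c_1+1/m)^{(\alpha-2)/(\alpha-1)}$. The trial step is $\ell_k(-d_k/\|d_k\|+r)$ with $\|r\|\le1/(2q)\le1/(2n)$. Hence

$$f(x_k+\Delta_kc_k)\le f(x_k)-\Big(\cos\varphi-\frac1{2n}-2c_1\Big)\ell_k\|g_k\| .$$

The factor in parentheses exceeds $\kappa$ when $c_1$ is small and $n$ is large.

The last assertion follows by the lattice argument of [12]. If $\liminf\|g_k\|>0$, the first assertion shows that $\Delta_k$ is halved only finitely often. The later iterations are then all successful, and they visit infinitely many points of one lattice inside a compact set. This is impossible. □

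## 4. Concluding remarks.

The counts $2n$ and $n+1$ appear in [6] as the sizes of maximal and minimal positive bases. To leading order they appear again here, for a different reason. They are the thresholds for finding the direction of steepest descent from ranks in one round and in two rounds. The constants in our proofs are very large and have not been optimized, so the theorems do not predict performance in moderate dimensions.

Three questions remain open. First, at $m=2n$ Theorem 3.3 excludes every positive order of accuracy, but it does not exclude a resolution $\theta(P,0)$ that tends to zero. Second, the exponent $(\alpha-2)/(\alpha-1)$ is proved optimal as an exponent of $\tau$ only. For $\tau=0$ and fixed $\alpha>2$, the best resolution lies between a multiple of $1/n$, by the lower bound in [8], and $Cn^{-(\alpha-2)/(\alpha-1)}$. Third, our patterns are obtained by random sampling. An explicit family with small integer entries would be better suited to pattern search.
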